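# The exact limit of model-free subsampling for high-dimensional Gaussian and two-level data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-free subsampling selects $n$ of $N$ observations that should represent the data better than a uniform random subsample, whichever model is fitted later. We determine asymptotically the smallest attainable error, including its constant, for a class of high-dimensional sign-symmetric distributions and kernel criteria. It is an explicit function of the kernel spectrum and of $H=n\ell$, where $\ell=\log(eN/n)$. The class covers Gaussian data under the energy distance, when every principal component has contribution rate $o(1/\ell)$. It also covers uniform two-level data with $d$ variables, when $\ell=o(d)$. The lower bound holds for every choice of $n$ distinct, equally weighted observations, and it is attained if $N/n$ outgrows every power of $\log n$. Under these conditions, for isotropic Gaussian data and $d^k\ll H\ll d^{k+1}$, the best energy distance is asymptotically $\binom{2k}{k}4^{-k}$ times that of uniform sampling. For two-level data, one rule is asymptotically best among invariant rules for all functions of bounded interaction order at once. Attainment is proved by an existence argument. In these two cases a one-pass algorithm comes arbitrarily close to the limit away from the transitions $H\asymp d^k$.

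**Keywords** Data compression · Energy distance · Orthogonal array · Phase transition

## 1 Introduction

A subsample of massive data is often drawn before anyone knows which model will be fitted to it. The natural aim is then to reproduce the distribution of the data, and the baseline is uniform random sampling (URS).

Several methods pursue this aim. SPlit and Twinning reduce the energy distance (Joseph and Vakayil 2022; Vakayil and Joseph 2022). Zhang et al. (2022) select data close to a uniform design. Yi and Zhou (2023) proposed global likelihood subsampling (GLSS), which weights an $M$-point design by a density estimate, samples from it, and substitutes nearby observations. Their error bound contains the term $M^{-\alpha/d}$, with $\alpha\le1$, and needs $M<N$. It is therefore uninformative once $d$ exceeds $\log N$. For high-dimensional data they subsample on a few principal components, and they note that the competing methods may deteriorate as well. This leaves a basic question: in high dimension, how much can any subsample gain over URS, and what is a larger $N$ worth?

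Existing theory answers related questions. Kernel thinning and low-rank thinning give upper bounds when the kernel has small effective rank (Dwivedi and Mackey 2024; Carrell et al. 2025). Phillips and Tai (2020) give lower bounds for worst-case datasets. Cytrynbaum (2026) studies the limits of covariate balance in experiments as the dimension grows, and Barak-Pelleg and Berend (2026) study subset selection for estimating means. The closest sharp results concern vectors with independent Gaussian entries, in vector balancing (Turner et al. 2020) and in sparse regression codes (Venkataramanan et al. 2014). In the latter, the logarithm of the number of subsets already acts as a rate. These results do not apply to kernel criteria, in which about $d^k$ features of order $k$ are generated by only $d$ random numbers. To our knowledge, the optimal error of a subsample has not been determined in this setting.

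We determine it for the class described in the abstract. The lower bound comes from revealing the data matrix one column at a time and applying a Gaussian domination argument borrowed from the theory of Coulomb gases (Fröhlich and Park 1978; Kennedy 1983). For the upper bound we construct a random design whose information cost is shared equally among its rows. The threshold theorem of Frankston et al. (2021) then finds a design of the same quality inside the data. For isotropic data the answer is a staircase, similar in shape to the learning curves of kernel regression (Ghorbani et al. 2021), and we obtain the exact profile of each step.

Section 2 introduces the criterion, the random design and the algorithm. The general limit is derived in Sect. 3 and evaluated for Gaussian and two-level data in Sect. 4. Section 5 discusses what remains open. The Appendix contains the proofs.

## 2 Methodology

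In this section, we state the criterion and the conditions. We then describe a way of biasing the signs of a data matrix, which underlies both the existence result and the algorithm.

### 2.1 Criterion and conditions

Let $\mathcal Z=\{\boldsymbol z_1,\dots,\boldsymbol z_N\}$ be i.i.d. from a distribution $F$ on $\mathbb R^d$. A subsample is a set $S$ of $n$ distinct indices, which may depend on $\mathcal Z$ in any way. For a feature map $\Phi$ into a separable Hilbert space, with $\mathrm E\Phi(\boldsymbol z)=0$, define
$$R_\Phi(S)=\frac1n\Big\|\sum_{i\in S}\Phi(\boldsymbol z_i)\Big\|^2 .$$
This is $n$ times the squared kernel discrepancy between the subsample and $F$. Let $T=\mathrm E\,\Phi\otimes\Phi$ have eigenvalues $\kappa_1,\kappa_2,\dots$. Under URS, $\mathrm ER_\Phi=\operatorname{tr}T$. When this trace is bounded, comparing the subsample with the full data instead of $F$ changes $R_\Phi^{1/2}$ by $O_{\rm P}(\sqrt{n/N})$, uniformly in $S$.

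Put $\ell=\log(eN/n)$ and $H=n\ell$, so that $\binom Nn\le e^H$. The limit will be
$$D(H)=\sup_{\lambda>0}\frac{\sum_s\log(1+\lambda\kappa_s)-2H}{\lambda}. \tag{1}$$
As a function of the sequence $(\kappa_s)$, $D$ is nonnegative, homogeneous of degree one, and 1-Lipschitz for the sum of absolute differences. Since $\lambda^{-1}\log(1+\lambda\kappa)$ decreases in $\lambda$, restricting (1) to $\lambda\le H/\delta$ lowers it by at most $2\delta$. If $T$ has $m$ eigenvalues equal to $1/m$, differentiation gives $D(H)=\rho(H/m)$, where $\rho(\alpha)\in(0,1]$ solves
$$\rho-1-\log\rho=2\alpha .$$

Throughout, $n\to\infty$, and $N$, $d$, $F$ and $\Phi$ may depend on $n$. A quantity is $e^{-\omega(x)}$ if, for each fixed $A$, it is eventually below $e^{-Ax}$. The letters $C,C_0,C_1$ denote absolute constants.

We assume that $F$ is *sign-symmetric*: $\boldsymbol z=(\sigma_1w_1,\dots,\sigma_dw_d)$, where the signs $\boldsymbol\sigma$ are uniform on $\{\pm1\}^d$ and independent of the positive magnitudes $\boldsymbol w$. We call $\Phi$ *triangular* if it takes values in an orthogonal sum $\mathcal H_1\oplus\dots\oplus\mathcal H_d$ and
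$$\Phi(\boldsymbol z)=(\sigma_1v_1(\boldsymbol z),\dots,\sigma_dv_d(\boldsymbol z)),$$
where $v_j$ depends only on $\boldsymbol w,\sigma_1,\dots,\sigma_{j-1}$. Then $T$ is block diagonal. Section 4 obtains this form by grouping interactions according to their last variable.

Let $\mathcal G$ be the set of block-diagonal operators $G$ with $0\preceq G\preceq I$. Our conditions are as follows.

- **(C1)** $\Phi$ is triangular and $\|\Phi\|\le1$.
- **(C2)** For every $\delta>0$, $\ \sup_{G\in\mathcal G}\mathrm P(|\langle\Phi,G\Phi\rangle-\operatorname{tr}GT|>\delta)=e^{-\omega(\ell)}$.
- **(C3)** For some $\tau=o(1/\ell)$ and every $\delta>0$, $\ \mathrm P(\sum_j\|v_j\|^21\{\|v_j\|^2>\tau\}>\delta)=e^{-\omega(\ell)}$.

Conditions (C2) and (C3) say that the effective dimension is much larger than $\ell$. We write $\tilde v_j=v_j1\{\|v_j\|^2\le\tau\}$. For the $i$th row of a data matrix we write $\sigma_{ij}$, $v_{ij}$ and $\tilde v_{ij}$.

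### 2.2 Sign tilting

Fix $\delta\in(0,1/4]$, let $\varepsilon=o(1)$, and put $\Lambda_0=e^{(1-\delta)\ell}$. We generate an $n$-row random design. Draw the magnitudes of the rows independently from their law under $F$, and give each row a likelihood $\Lambda_i=1$. Then generate the signs of columns $j=1,\dots,d$ in turn.

**Step 1** Using the past and possibly fresh randomness, choose an order of the rows. In that order, choose a lower triangular $n\times n$ matrix $L$ with $\|L\|\le1+\varepsilon$ and $L_{ii}\ge1-\varepsilon$. Let $B$ be its strictly lower triangular part.

**Step 2** Draw independent $U_i$ uniformly from $(-1,1)$ and put $\eta_i=\operatorname{sign}U_i$. Set $y_{ij}=(L\eta)_i$ and $m_{ij}=(B\eta)_i$.

**Step 3** If $\Lambda_i\le\Lambda_0$, set $b_{ij}=\tanh m_{ij}$. Otherwise call row $i$ *stopped* and set $b_{ij}=0$. Put $\sigma_{ij}=\operatorname{sign}(U_i+b_{ij})$ and multiply $\Lambda_i$ by $1+\sigma_{ij}b_{ij}$.

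Given the earlier draws, $\sigma_{ij}$ has mean $b_{ij}$. Each column of signs imitates a vector with covariance $LL^\top$, and $\Lambda_i\le2\Lambda_0$ at all times. Denote the law of the design by $Q$. Let $\mathcal F_j$ be the history through column $j$, including all magnitudes, and put $\gamma_{ij}=\mathrm E(m_{ij}^2\mid\mathcal F_{j-1})$.

### 2.3 A one-pass algorithm

If all columns use the same order and each row looks only at earlier rows, the design can be drawn from the data by rejection sampling. Algorithm 1 does this with the linear feedback of the self-balancing walk of Alweiss et al. (2021).

**Algorithm 1** Sign-tilted subsampling

*Input:* the data $\mathcal Z$, a triangular map $\Phi$, the level $\tau$ and the size $n$.
*Initialize:* $i=1$ and $\Lambda_0=e^{3\ell/4}$.
*While* $i\le n$, read the next observation $\boldsymbol z$, with signs $\boldsymbol\sigma$, and do the following.

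1. Set $\Lambda=1$. For $j=1,\dots,d$:
   - compute $m_j=-\ell\sum_{t<i}\langle\tilde v_j(\boldsymbol z),\tilde v_j(\boldsymbol x_t)\rangle y_{tj}$;
   - set $b_j=\tanh m_j$ if $\Lambda\le\Lambda_0$, and $b_j=0$ otherwise;
   - multiply $\Lambda$ by $1+\sigma_jb_j$.
2. Accept $\boldsymbol z$ with probability $\Lambda/(2\Lambda_0)$.
3. On acceptance, set $\boldsymbol x_i=\boldsymbol z$. For each $j$, draw $U_j$ uniformly from $\{u\in(-1,1):\operatorname{sign}(u+b_j)=\sigma_j\}$ and set $y_{ij}=m_j+\operatorname{sign}U_j$. Increase $i$ by one.

*Output:* $\boldsymbol x_1,\dots,\boldsymbol x_n$.

The algorithm computes at most $Nnd$ inner products.

## 3 Theoretical results

In this section, we show that (1) is the optimal error. The first lemma compares one column of random signs with a Gaussian column. Its error term does not depend on the dimension.

**Lemma 1** *Let $a_1,\dots,a_n$ be vectors in a Hilbert space and let $\sigma_i$ be independent uniform signs. For any $J\subseteq\{1,\dots,n\}$,*
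$$\mathrm E\exp\Big(-\frac12\Big\|\sum_{i=1}^n\sigma_ia_i\Big\|^2\Big)\le\det\Big(I+\sum_{i\in J}a_i\otimes a_i\Big)^{-1/2}\exp\Big(3\sum_{i\in J}\|a_i\|^4\Big).$$

When Lemma 1 is applied to column $j$, the determinant depends on the earlier columns. We must control it with a failure probability that survives a union bound over all subsamples. For $\lambda>0$, put $\beta=\lambda/n$ and
$$\Gamma_i=\bigoplus_j\tilde v_{ij}\otimes\tilde v_{ij},\qquad M_J=I+\beta\sum_{i\in J}\Gamma_i,\qquad \bar M_r=I+\beta rT .$$
We write $[n]=\{1,\dots,n\}$.

**Lemma 2** *Assume (C1)–(C3), let $0<\lambda=O(H)$, and fix $\delta>0$. For $n$ i.i.d. rows, with probability $1-e^{-\omega(H)}$, every $J\subseteq[n]$ satisfies*

(a) $\log\det M_J\ge\log\det\bar M_{|J|}-\delta\lambda$;

(b) $\sum_{i\in J}\sum_j|\langle\tilde v_{ij},(M_J^{-1}-\bar M_{|J|}^{-1})\tilde v_{ij}\rangle|\le\delta n$.

These two lemmas give the lower bound. For the upper bound we need the following properties of sign tilting.

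**Lemma 3** *Assume (C1), (C3) and $\ell\to\infty$. The design of Sect. 2.2 has these properties.*

(a) *Each row has law $F$. Any $s$ rows have joint density at most $(2\Lambda_0)^s$ with respect to $F^s$.*

(b) *Every centered feature map $\Phi'$ satisfies $\mathrm E_QR_{\Phi'}\le C_0\,\mathrm E\|\Phi'\|^2$.*

(c) *Suppose that $\sum_j\gamma_{ij}\le2(1-2\delta)\ell$ for all but $o_{\rm P}(n)$ rows. Then*
$$\mathrm E_QR_\Phi\le\frac1n\sum_j\mathrm E\Big\|\sum_iy_{ij}\tilde v_{ij}\Big\|^2+o(1),$$
*and $\mathrm E_QR_{\Phi'}\le1+o(1)$ uniformly over triangular $\Phi'$ with $\|\Phi'\|\le1$.*

Property (a) lets us pass from a design to actual observations, with no substitution error. The next lemma adapts the theorem of Frankston et al. (2021) to i.i.d. data.

**Lemma 4** *Let $Q$ be a law on $n$ rows that is concentrated on a Borel set $\mathcal A$. Suppose that, for each $s\ge1$, any $s$ rows have joint density at most $K^s$ with respect to $F^s$. If $N\ge C_1Kn\log n$, then $(\boldsymbol z_{i_1},\dots,\boldsymbol z_{i_n})\in\mathcal A$ for some distinct indices with probability tending to one, uniformly in $Q$, $\mathcal A$ and $F$.*

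Combining the four lemmas gives the main result.

**Theorem 5** *Assume (C1)–(C3).*

(i) *We have $\min_SR_\Phi(S)\ge D(H)-o_{\rm P}(1)$.*

(ii) *If also $\ell/\log\log n\to\infty$, then*
$$\min_SR_\Phi(S)=D(H)+o_{\rm P}(1).$$
*In this case, any centered $\Phi'$ with $\mathrm E\|\Phi'\|^2=O(1)$ satisfies*
$$\min_S\{R_\Phi(S)+R_{\Phi'}(S)\}\le D(H)+C_0\mathrm E\|\Phi'\|^2+o_{\rm P}(1).$$

Part (i) applies to every subsampling method, even one that knows $F$ and has unlimited computing time. By part (ii), the two sample sizes matter only through $H$. For example, squaring $N/n$ improves the error relative to URS as much as doubling $n$ at a fixed ratio $N/n$.

For the algorithm we have the following guarantee.

**Theorem 6** *Assume (C1), (C3) and $\ell\to\infty$. The event $\mathcal B$ that Algorithm 1 finishes before the data run out has probability tending to one, and*
$$\mathrm E(R_\Phi1_{\mathcal B})\le\sum_s\min\{\kappa_s,1/H\}+o(1).$$
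*Moreover, $\mathrm E(R_{\Phi'}1_{\mathcal B})\le C_0\mathrm E\|\Phi'\|^2$ for every centered $\Phi'$.*

**Remark 1** Taking $\lambda=\delta H$ in the definition of $D(\delta^2H)$ gives $\sum_s\min\{\kappa_s,1/H\}\le D(\delta^2H)+3\delta$. Thus, at any fixed additive tolerance, the algorithm loses at most a constant factor in $H$.

## 4 Examples

We now evaluate the limit in two settings. Both use the following formula, which is proved in the Appendix. Suppose that $d\to\infty$ and that, for each $r\ge1$, the spectrum contains $\binom dr$ equal eigenvalues with total mass $p_r$, where $(p_r)$ is fixed and summable. Then
$$D(H)=\sum_rp_r\rho_r+o(1),\qquad \rho_r=\rho\Big(H\Big/\binom dr\Big). \tag{2}$$
Table 1 gives some values of $\rho$.

**Table 1** The value of $H/\binom dr$ needed for a given error ratio at order $r$

| $\rho_r$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|
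| $H/\binom dr$ | 0.0027 | 0.019 | 0.097 | 0.32 | 0.70 | 1.81 |

### 4.1 Gaussian data and the energy distance

Let $F=\mathcal N(0,\Sigma)$, scaled so that $\operatorname{tr}\Sigma=1$. The eigenvalues $\theta_1\ge\dots\ge\theta_d>0$ are then the contribution rates of the principal components. Fix a function
$$\psi(x)=\int_0^\infty(1-e^{-tx})\,\pi(\mathrm dt),\qquad 0<\int_0^\infty\min\{1,t\}\,\pi(\mathrm dt)<\infty,$$
where $\pi$ is a positive measure. Define
$$\mathcal E(S)=2\mathrm E\psi(\|\boldsymbol x-\boldsymbol z\|^2)-\mathrm E\psi(\|\boldsymbol x-\boldsymbol x'\|^2)-\mathrm E\psi(\|\boldsymbol z-\boldsymbol z'\|^2),$$
where $\boldsymbol x,\boldsymbol x'$ are drawn from the subsample and $\boldsymbol z,\boldsymbol z'$ from $F$, all independently. The choice $\psi(x)=\sqrt x$ is the energy distance, and $\psi(x)=1-e^{-tx}$ corresponds to a Gaussian kernel.

**Theorem 7** *Suppose that $\theta_1\ell\to0$, and compute $D(H)$ from the numbers*
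$$\kappa_u=2^{|u|}\,\big|\psi^{(|u|)}(2)\big|\prod_{j\in u}\theta_j,\qquad\emptyset\ne u\subseteq[d].$$
*Under URS the mean of $n\mathcal E$ tends to $\psi(2)$, whereas*
$$\min_Sn\mathcal E(S)\ge D(H)-o_{\rm P}(1).$$
*If also $\ell/\log\log n\to\infty$, then $\min_Sn\mathcal E(S)=D(H)+o_{\rm P}(1)$.*

For isotropic data and the energy distance, the masses of the orders $r=1,2,\dots$ converge to the Taylor coefficients of $\sqrt2(1-\sqrt{1-x})$ and are bounded by them. By (2), the optimal ratio to URS is
$$\tfrac12\rho_1+\tfrac18\rho_2+\tfrac1{16}\rho_3+\tfrac5{128}\rho_4+\cdots+o_{\rm P}(1).$$
When $d^k\ll H\ll d^{k+1}$, this tends to $\binom{2k}k4^{-k}$, which is $1,\frac12,\frac38,\frac5{16}$ for $k=0,1,2,3$. In particular, no method can do better than halve the energy distance while $H=o(d^2)$.

On these flat parts the bound in Theorem 6 equals $D(H)+o(1)$. Hence Algorithm 1, run with the truncated map from the proof of Theorem 7, attains the limit within any prescribed tolerance.

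**Remark 2** Consider a rule that sees only the leading population principal components, with total contribution rate $c$. This is an idealized form of the high-dimensional GLSS of Yi and Zhou (2023). Given those components, the remaining parts $\boldsymbol z_\perp$ of the selected points are i.i.d. Summing conditional variances shows that the mean of $n\mathcal E$ is at least $\mathrm E\psi(\|\boldsymbol z_\perp-\boldsymbol z_\perp'\|^2)$. For the energy distance and $\theta_1\to0$, the ratio to URS is therefore at least $\sqrt{1-c}-o(1)$. At $c=70\%$ this is about $0.55$, whatever $n$ and $N$ are.

### 4.2 Two-level data and arbitrary functions

Let $F$ be uniform on $\{\pm1\}^d$. Here no kernel needs to be chosen. Every function has an expansion $f=\sum_u\hat f_u\chi_u$ in the interactions $\chi_u(\boldsymbol z)=\prod_{j\in u}z_j$. Put $V_r(f)=\sum_{|u|=r}\hat f_u^2$. The risk of a possibly randomized subsampling rule is
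$$\operatorname{Risk}(f)=n\,\mathrm E\Big(\frac1n\sum_{i\in S}f(\boldsymbol z_i)-\mathrm Ef\Big)^2 .$$
Under URS it equals $\operatorname{Var}f=\sum_{r\ge1}V_r(f)$. Call a rule *invariant* if, for every dataset, the law of $S$ is unchanged when variables are permuted or their levels are swapped.

**Theorem 8** *Fix $k\ge1$ and suppose that $\ell=o(d)$. The $o(1)$ terms below are uniform in $f$.*

(i) *For every rule and every $r\le k$, the average of $\operatorname{Risk}(\chi_u)$ over $|u|=r$ is at least $\rho_r-o(1)$. Every invariant rule satisfies, for all $f$,*
$$\operatorname{Risk}(f)\ge\sum_{r=1}^k\rho_rV_r(f)-o(1)\operatorname{Var}f .$$

(ii) *If also $\ell/\log\log n\to\infty$, then one invariant rule satisfies, for all $f$,*
$$\operatorname{Risk}(f)\le\sum_{r=1}^k\rho_rV_r(f)+\sum_{r>k}V_r(f)+o(1)\operatorname{Var}f .$$

The rule in (ii) is asymptotically no worse than URS for any function. It is also asymptotically best among invariant rules for every function of order at most $k$. Over those functions, the minimax ratio to URS among all rules is $\rho_k+o(1)$.

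Theorem 8 separates subsamples from designs. Orthogonal arrays of strength $k$ exist with $O(d^{\lfloor k/2\rfloor})$ runs (Hedayat et al. 1999), and they integrate all functions of order at most $k$ exactly. For $k\ge2$, a subsample with as many as $O(d^{k-1})$ points gains nothing asymptotically at order $k$, as long as $N$ is subexponential in $d$.

**Remark 3** The condition $\ell=o(d)$ cannot be weakened to $\ell=O(d)$. Let $\ell\sim cd$ and let $n=o(d^2)$ be even. Pair each of $n/2$ observations with the most negatively correlated of its own $\lfloor N/n\rfloor$ candidates. With probability tending to one, a given pair has inner product at most $-c'd$, for some $c'>0$. The pairs are independent and sign-symmetric, so the average risk at order 3 is at most $1-c'^3+o(1)$. However, $\rho_3\to1$.

## 5 Conclusion and discussion

For the distributions and criteria considered here, the best subsample has error (1). The result shows what the full data are worth: each selected point contributes about $\log(N/n)$ units of information, and reducing the error of one feature by a factor $\rho$ costs $(\rho-1-\log\rho)/2$ units. It also gives a benchmark for any subsampling method. The results are asymptotic, and we have not examined their finite-sample accuracy by simulation.

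Several questions remain. We do not know whether a polynomial-time method can attain $\rho$ inside a transition, where the optimum decays exponentially in $H/\binom dk$ and the bound of Theorem 6 decays only inversely. The proofs use sign symmetry, and they exclude covariances with a few dominant components. Unequal weights and repeated points are also outside their scope.

## Appendix

**Proof of Lemma 1** Let $g$ be standard Gaussian on the span of the $a_i$, and put $t_i=\langle g,a_i\rangle$. The left side equals $\mathrm E\prod_i\cos t_i$. Since $|\cos t|\le\exp(-\frac12\sin^2t)$, it is at most $\mathrm E\varphi(g)$, where
$$\varphi(g)=\exp\Big(-\frac12\sum_{i\in J}\sin^2t_i\Big)=\exp\Big(\frac14\sum_{i\in J}(\cos2t_i-1)\Big).$$
This is the characteristic function of a symmetric compound Poisson vector $Y$. Hence, for every $h$,
$$\mathrm E\varphi(g+h)=\mathrm E\big[\cos\langle h,Y\rangle\,e^{-\|Y\|^2/2}\big]\le\mathrm E\varphi(g).$$

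Let $\nu$ have density $\varphi/\mathrm E\varphi$ with respect to the law of $g$. Shifting the Gaussian gives $\mathrm E_\nu e^{\langle h,g\rangle}\le e^{\|h\|^2/2}$. Applying $x^4\le24(\cosh x-1)$ to $x=t_i/\|a_i\|$, we get $\mathrm E_\nu t_i^4\le16\|a_i\|^4$. Finally, $t^2-\sin^2t\le t^4/3$, so Jensen's inequality yields
$$\det\Big(I+\sum_{i\in J}a_i\otimes a_i\Big)^{-1/2}=\mathrm E\varphi(g)\cdot\mathrm E_\nu e^{-\frac12\sum_{i\in J}(t_i^2-\sin^2t_i)}\ge\mathrm E\varphi(g)\,e^{-3\sum_{i\in J}\|a_i\|^4}.\qquad\square$$

**Proof of Lemma 2** Fix $\delta'>0$. By (C2) and (C3),
$$p:=\sup_{G\in\mathcal G}\mathrm P(|\operatorname{tr}G(\Gamma_1-T)|>\delta')=e^{-\omega(\ell)}.$$
Also $|\operatorname{tr}G(\Gamma_i-T)|\le1$. Suppose that each $G_i\in\mathcal G$ depends only on rows $1,\dots,i-1$. A union bound over the set of terms that exceed $\delta'$ gives
$$\mathrm P\Big(\sum_{i=1}^n|\operatorname{tr}G_i(\Gamma_i-T)|>2\delta'n\Big)\le2^np^{\delta'n}=e^{-\omega(H)}. \tag{3}$$
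There are only $2^n$ sets $J$, so it suffices to treat $J=[r]$, uniformly in $r$. Write $M_i=M_{[i]}$ and $\varepsilon=\beta\tau=o(1)$.

(a) Each block of $M_i$ is a rank-one update of the same block of $M_{i-1}$. Thus
$$\log\det M_i-\log\det M_{i-1}=\sum_j\log\big(1+\beta\langle\tilde v_{ij},M_{i-1}^{-1}\tilde v_{ij}\rangle\big)\ge\beta\operatorname{tr}M_{i-1}^{-1}\Gamma_i-\beta\varepsilon .$$
Convexity of the inverse gives $M_i^{-1}\succeq\bar M_i^{-1}-\bar M_i^{-1}(M_i-\bar M_i)\bar M_i^{-1}$. Therefore
$$\sum_{i=0}^{r-1}\operatorname{tr}M_i^{-1}T\ge\sum_{i=0}^{r-1}\operatorname{tr}\bar M_i^{-1}T-\sum_{t=1}^{r-1}\operatorname{tr}G_t(\Gamma_t-T),\qquad G_t=\sum_{i=t}^{r-1}\beta T\bar M_i^{-2}.$$
Here $G_t\in\mathcal G$, because $\sum_{i\ge1}x(1+ix)^{-2}\le1$ for $x\ge0$. Comparison with an integral gives $\beta\sum_{i=0}^{r-1}\operatorname{tr}\bar M_i^{-1}T\ge\log\det\bar M_r$. Apply (3) to the operators $M_{i-1}^{-1}$ and to the operators $G_t$. Outside an event of probability $e^{-\omega(H)}$,
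$$\log\det M_r\ge\log\det\bar M_r-(4\delta'+\varepsilon)\lambda .$$

(b) Let $E=M_r^{1/2}\bar M_r^{-1}M_r^{1/2}-I$. It is of trace class, with eigenvalues $e_s>-1$. By the last display and one more use of (3),
$$\sum_s\{e_s-\log(1+e_s)\}=\beta\sum_{i\le r}\operatorname{tr}\bar M_r^{-1}(\Gamma_i-T)-\log\frac{\det M_r}{\det\bar M_r}\le(6\delta'+\varepsilon)\lambda .$$
Since $\bar M_r^{-1}-M_r^{-1}=M_r^{-1/2}EM_r^{-1/2}$, the sum in (b) is at most $\beta^{-1}\operatorname{tr}\{|E|(I-M_r^{-1})\}$. There is a constant $c_\delta$ with $|x|\le\delta/2+c_\delta\{x-\log(1+x)\}$ for all $x>-1$. Moreover, $0\preceq I-M_r^{-1}\preceq I$ and $\operatorname{tr}(I-M_r^{-1})\le\lambda$. The sum is therefore at most $\{\delta/2+c_\delta(6\delta'+\varepsilon)\}n$. Taking $\delta'$ small proves both parts. $\square$

**Proof of Lemma 3** (a) Within a column, replacing $U$ by $-U$ reverses all signs. Thus each $\sigma_{ij}$ is uniform given $\mathcal F_{j-1}$, and each row has law $F$.

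Next condition on the magnitudes, and fix a set $J$ of rows and target signs $s_{ij}$. Taking the factors in their order of generation shows that
$$\prod_{i\in J}\prod_j\frac{2\cdot1\{\sigma_{ij}=s_{ij}\}}{1+\sigma_{ij}b_{ij}}$$
has mean one. The denominator is at most $(2\Lambda_0)^{|J|}$. So the target signs have probability at most $2^{-d|J|}(2\Lambda_0)^{|J|}$.

(b) Condition on $\mathcal F_{j-1}$ and on Step 1, drop the index $j$, and let $P$ be the set of stopped rows. We claim that, for $c\in\mathbb R^n$,
$$\mathrm E\langle c,\sigma-y\rangle^2\le C\Big(\sqrt\varepsilon\,\|c\|^2+\sum_{i\in P}c_i^2\Big). \tag{4}$$
Every row and every column of $B$ has squared norm at most $(1+\varepsilon)^2-(1-\varepsilon)^2=4\varepsilon$. In particular $\mathrm Em_i^2\le4\varepsilon$. Also $\|B\|\le3$ for small $\varepsilon$. Write
$$\sigma_i-y_i=(\sigma_i-\eta_i-b_i)+(1-L_{ii})\eta_i+(b_i-m_i).$$
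The first terms are martingale differences with variances at most $2\mathrm E|b_i|\le4\sqrt\varepsilon$. The second terms are independent and centered, with variances at most $\varepsilon^2$. The third terms with $i\in P$ contribute at most $\|B\|^2\sum_{i\in P}c_i^2$.

It remains to bound $f(\eta)=\sum_{i\notin P}c_i\zeta(m_i)$, where $\zeta(x)=x-\tanh x$. The function $f$ is odd, so it has mean zero. We have $\zeta'(x)^2\le x^2$ and $|\zeta''|\le1$. Flipping $\eta_t$ changes $m_i$ by $-2\eta_tB_{it}$. The Efron–Stein inequality and Taylor's formula give
$$\mathrm Ef^2\le2\sum_t\mathrm E\Big(\sum_{i\notin P}c_i\zeta'(m_i)B_{it}\Big)^2+2\sum_t\Big(\sum_i|c_i|B_{it}^2\Big)^2\le(72\varepsilon+32\varepsilon^2)\|c\|^2 .$$
The last step uses $\|B\|\le3$ for the first sum, and Cauchy–Schwarz with the row and column bounds for the second. This proves (4). Taking coordinates extends it to Hilbert-valued $c_i$.

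By (4), each column of signs has conditional covariance at most $CI$. Take the martingale decomposition $\Phi'=f_0(\boldsymbol w)+\sum_j\sigma_jf_j$ under $F$, where $f_j$ depends on $\boldsymbol w$ and the earlier signs. Summed over the rows, the terms with different $j$ are orthogonal under $Q$. The magnitudes are i.i.d. and each row has law $F$. Hence $\mathrm E_QR_{\Phi'}\le C_0\sum_{j\ge0}\mathrm E\|f_j\|^2=C_0\mathrm E\|\Phi'\|^2$.

(c) For a sign $\sigma$ with mean $b$,
$$\mathrm E(1+\sigma b)^\delta=\tfrac12\{(1+b)^{1+\delta}+(1-b)^{1+\delta}\}\le1+\tfrac12\delta(1+\delta)b^2+b^4,$$
because the power series has nonnegative coefficients with sum $2^\delta\le2$. The fourth moment of a sum of weighted random signs is at most three times its squared variance. So $\mathrm E(m_{ij}^4\mid\mathcal F_{j-1})\le12\varepsilon\gamma_{ij}$. Iterating over the columns, the final value of $\Lambda_i$ satisfies
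$$\mathrm E\Big[\Lambda_i^\delta\exp\Big(-\{\tfrac12\delta(1+\delta)+12\varepsilon\}\sum_j\gamma_{ij}\Big)\Big]\le1 .$$
By Markov's inequality,
$$\mathrm P\Big(\Lambda_i>\Lambda_0,\ \sum_j\gamma_{ij}\le2(1-2\delta)\ell\Big)\le e^{-(2\delta^3-24\varepsilon)\ell}\to0 .$$
The expected number of rows that ever stop is therefore $o(n)$.

If $\Phi'$ is triangular with $\|\Phi'\|\le1$, then $\sum_j\|v'_{ij}\|^2\le1$ for each row. By (4),
$$\frac1n\sum_j\mathrm E\Big\|\sum_i(\sigma_{ij}-y_{ij})v'_{ij}\Big\|^2=o(1),$$
uniformly in $\Phi'$. Each column of $y$ has conditional covariance at most $(1+\varepsilon)^2I$, which gives the second assertion. For the first, take $\Phi'=\Phi$ and replace $v_{ij}$ by $\tilde v_{ij}$. The mean square error of this replacement is at most $(1+\varepsilon)^2\mathrm E\sum_j\|v_j-\tilde v_j\|^2$, which is $o(1)$ by (C1) and (C3). $\square$

**Proof of Lemma 4** We use Theorem 1.6 of Frankston et al. (2021). Consider a family, with repetitions allowed, of subsets of size at most $n$ of a $V$-element set. Suppose that, for each $s$, every $s$-element set is contained in at most a fraction $q^s$ of the members. The theorem states that a uniformly random subset of size at least $CqV\log n$ contains a member with probability tending to one as $n\to\infty$, uniformly over such families.

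Let $f\le K^n$ be a density of $Q$ that vanishes outside $\mathcal A$. Draw $V$ i.i.d. points from $F$, and weight each ordered $n$-tuple of distinct indices by the value of $f$ at its points.

Prescribe the indices in $s$ of the $n$ positions, and condition on those points. The average weight of the completions is a bounded U-statistic. Its mean is almost surely at most $K^s$, and equals one if $s=0$. By Hoeffding's (1963) inequality, it deviates from its mean by more than $1/4$ with probability at most $2e^{-cV}$, where $c=c(n,K)>0$. There are at most $(V+1)^n$ prescriptions. So, with probability tending to one as $V\to\infty$, the total weight is at least $V^n/2$ and each prescription has weight at most $2K^sV^{n-s}$.

A set of $s\ge1$ indices can be placed in at most $n^s$ ways. The tuples containing it thus carry at most a fraction $(4nK/V)^s$ of the weight. After approximating the positive weights by rationals, the cited theorem applies with $q=5nK/V$. A uniformly random $N$-subset of the $V$ points is an i.i.d. sample from $F$. Letting $V\to\infty$ for each $n$ finishes the proof. $\square$

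**Proof of Theorem 5** (i) Fix $\delta>0$. We may assume that $D(H)>4\delta$. Choose $\lambda\le H/\delta$ with
$$\log\det\bar M_n-2H\ge\lambda\{D(H)-2\delta\}.$$
Then $\lambda\ge2H$, since $\log\det\bar M_n\le\lambda$. Put $\varepsilon=\beta\tau=o(1)$.

For $n$ i.i.d. rows, $\lambda R_\Phi=\sum_j\|\sum_i\sigma_{ij}\sqrt\beta\,v_{ij}\|^2$. Apply Lemma 1 to column $j$, conditionally on the magnitudes and the earlier columns, with $J=\{i:\|v_{ij}\|^2\le\tau\}$. The resulting determinant is that of block $j$ of $M_{[n]}$. The fourth powers sum over all columns to at most $\varepsilon\lambda$. Iterated conditioning gives
$$\mathrm E\exp\Big(-\frac\lambda2R_\Phi+\frac12\log\det M_{[n]}\Big)\le e^{3\varepsilon\lambda}.$$
By Lemma 2(a) and Markov's inequality,
$$\mathrm P\{R_\Phi\le D(H)-4\delta\}\le e^{-H-(\delta/2-3\varepsilon)\lambda}+e^{-\omega(H)}=o(e^{-H}).$$
A union bound over the at most $e^H$ subsamples proves (i).

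(ii) *Choice of $\lambda$.*  Fix $\delta\in(0,1/6]$ and define
$$\Delta(\lambda)=\operatorname{tr}T(I+\lambda T)^{-1},\qquad h(\lambda)=\tfrac12\{\log\det(I+\lambda T)-\lambda\Delta(\lambda)\}.$$
Let $\lambda$ be the largest number in $(0,H/\delta]$ with $h(\lambda)\le(1-3\delta)H$. By (1), $\Delta(\lambda)\le D(H)+2\{H-h(\lambda)\}/\lambda$. Note that $0\le h(\lambda)\le\lambda/2$. Either $\lambda=H/\delta$, or $h(\lambda)=(1-3\delta)H$ and hence $\lambda\ge H$. In both cases
$$\Delta(\lambda)\le D(H)+6\delta .$$

*The design.* Use sign tilting with $\varepsilon=\beta\tau$. For column $j$, order the rows uniformly at random, independently of the past. This spreads the cost over the rows, in the manner of time sharing in multiuser information theory (Cover and Thomas 2006). Let $W$ be the Gram matrix of the vectors $\sqrt\beta\,\tilde v_{ij}$, and let $L$ be the Cholesky factor of $(I+W)^{-1}$. Then $\|L\|\le1$, and the Woodbury identity gives
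$$(LL^\top)_{ii}=1-\beta\langle\tilde v_{ij},M_{[n]}^{-1}\tilde v_{ij}\rangle .$$

Let $J(i)$ consist of row $i$ and the rows after it. For a Gaussian vector with precision matrix $I+W$, the number $L_{ii}^2$ is the variance of coordinate $i$ given the earlier coordinates. The conditional precision matrix of the coordinates in $J(i)$ is the corresponding submatrix of $I+W$. Hence
$$L_{ii}^2=1-\beta\langle\tilde v_{ij},M_{J(i)}^{-1}\tilde v_{ij}\rangle\ge1-\varepsilon,$$
so $L$ is admissible. Subtracting the last two identities and averaging over the order gives
$$\gamma_{ij}=\frac\beta n\sum_{r=1}^n\ \operatorname*{avg}_{J\ni i,\ |J|=r}\big\langle\tilde v_{ij},(M_J^{-1}-M_{[n]}^{-1})\tilde v_{ij}\big\rangle .$$

*The rows have equal costs.* By Lemma 3(a), $Q$ has density at most $e^H$ for large $n$. So the exceptional events of Lemma 2 and of (3) have vanishing probability under $Q$ as well.

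Put $G=n^{-1}\sum_{r=1}^n\bar M_r^{-1}-\bar M_n^{-1}\in\mathcal G$. For any array $X_{i,J}$,
$$\sum_i\operatorname*{avg}_{J\ni i,\ |J|=r}X_{i,J}=\frac nr\operatorname*{avg}_{|J|=r}\sum_{i\in J}X_{i,J}.$$
The sum in Lemma 2(b) is also trivially at most $|J|$. On the event of Lemma 2 with tolerance $\delta'<1$, we therefore have
$$\sum_i\Big|\sum_j\gamma_{ij}-\beta\operatorname{tr}G\Gamma_i\Big|\le\beta\sum_{r=1}^n\min\Big\{1,\frac{\delta'n}r\Big\}+\beta\delta'n\le\lambda\delta'\Big(2+\log\frac1{\delta'}\Big).$$
Since $\delta'$ is arbitrary, (3) gives $\sum_i|\sum_j\gamma_{ij}-\beta\operatorname{tr}GT|=o_{\rm P}(n\ell)$. Comparison with an integral gives
$$\beta\operatorname{tr}GT\le2h(\lambda)/n\le2(1-3\delta)\ell .$$
Thus the hypothesis of Lemma 3(c) holds.

*The error.* We have
$$\frac1n\sum_j\mathrm E\Big(\Big\|\sum_iy_{ij}\tilde v_{ij}\Big\|^2\,\Big|\,\mathcal F_{j-1}\Big)=\frac1n\sum_{i,j}\langle\tilde v_{ij},M_{[n]}^{-1}\tilde v_{ij}\rangle,$$
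because column $j$ contributes $\lambda^{-1}\operatorname{tr}W(I+W)^{-1}$ to each side. The right side is at most one. By Lemma 2(b) and (3), it equals $\Delta(\lambda)+o_{\rm P}(1)$. Lemma 3(c) now gives
$$\mathrm E_QR_\Phi\le D(H)+6\delta+o(1). \tag{5}$$

*From the design to the data.* Let $Y\ge0$ be a symmetric function of $n$ rows with $\mathrm E_QY=O(1)$. The set $\mathcal A=\{Y\le\mathrm E_QY+\delta\}$ has probability at least $\delta/(\mathrm E_QY+\delta)$, which is bounded away from zero. By Lemma 3(a), the law $Q(\cdot\mid\mathcal A)$ satisfies the density condition of Lemma 4 with $K=O(e^{(1-\delta)\ell})$. Since $N=ne^{\ell-1}$ and $\ell/\log\log n\to\infty$, that lemma applies and gives
$$\mathrm P\Big\{\min_SY(S)\le\mathrm E_QY+\delta\Big\}\to1 . \tag{6}$$
Take $Y=R_\Phi+R_{\Phi'}$, use (5) and Lemma 3(b), and let $\delta\to0$. The case $\Phi'=0$, together with (i), gives the equality. $\square$

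**Proof of Theorem 6** Use sign tilting with $\delta=1/4$, $\varepsilon=\ell\tau$ and the natural order in every column. For column $j$, put $a_i=\sqrt\ell\,\tilde v_{ij}$. Let $W_<$ be the strictly lower part of their Gram matrix, and take $L=(I+W_<)^{-1}$. Then $L_{ii}=1$. Also $\langle x,(I+W_<)x\rangle\ge(1-\varepsilon/2)\|x\|^2$, so $\|L\|\le1+\varepsilon$.

With this choice, $m_{ij}=-\sum_{t<i}\langle a_i,a_t\rangle y_{tj}$ and $y_{ij}=m_{ij}+\eta_i$. No row depends on a later one, so the design can be generated row by row. Given the earlier rows and their values of $y$, the next row has density $\Lambda$ with respect to $F$, where $\Lambda$ is computed as in Algorithm 1. The algorithm samples this density by rejection and then draws the $U_j$ from their conditional law. On an unlimited data stream its output thus has law $Q$. It reads $2ne^{3\ell/4}=o(N)$ observations on average, so $\mathrm P(\mathcal B)\to1$.

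Let $X_i=\sum_{t\le i}y_{tj}a_t$. Then $X_i=(I-a_i\otimes a_i)X_{i-1}+\eta_ia_i$. Because $(I-a_i\otimes a_i)^2+a_i\otimes a_i\preceq I$, induction shows that $X_i$ has conditional covariance at most $I$. Hence $\gamma_{ij}\le\|a_i\|^2$ and $\sum_j\gamma_{ij}\le\ell$, so Lemma 3(c) applies.

The conditional covariance of $X_n$ is also at most $(1+\varepsilon)^2\sum_ia_i\otimes a_i$. Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalues above $1/H$. Use the first covariance bound on the range of $\Pi$ and the second on its complement. Each row has law $F$, so $\mathrm E\Gamma_i\preceq T$, and
$$\frac1n\sum_j\mathrm E\Big\|\sum_iy_{ij}\tilde v_{ij}\Big\|^2\le\frac{\operatorname{rank}\Pi}H+(1+\varepsilon)^2\operatorname{tr}(I-\Pi)T=\sum_s\min\{\kappa_s,1/H\}+o(1).$$
Parts (c) and (b) of Lemma 3 give the two assertions. $\square$

**Proof of (2)** By the Lipschitz property of $D$, we may assume that only finitely many $p_r$ are nonzero. Pass to a subsequence on which $H/\binom dr\to\alpha_r\in[0,\infty]$ for each such $r$. At most one $\alpha_r$ is finite and positive. With $\lambda=\mu H$, the expression in (1) converges, locally uniformly in $\mu>0$, to
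$$\sum_{r:\,\alpha_r=0}p_r+\sum_{r:\,0<\alpha_r<\infty}\frac{\log(1+\mu\alpha_rp_r)}{\mu\alpha_r}-\frac2\mu .$$
Its supremum is $\sum_rp_r\rho(\alpha_r)$, where $\rho(\infty)=0$. Small values of $\mu$ make the expression negative, and restricting to $\mu\le1/\delta$ costs at most $2\delta$. So the suprema converge as well. $\square$

**Proof of Theorem 7** The criterion is rotation invariant, so we may take $\Sigma$ diagonal. For $\boldsymbol\omega\sim\mathcal N(0,2tI)$,
$$e^{-t\|\boldsymbol x-\boldsymbol z\|^2}=\mathrm E_{\boldsymbol\omega}\sum_{u\subseteq[d]}\phi_u(\boldsymbol x)\phi_u(\boldsymbol z),\qquad\phi_u(\boldsymbol z)=\prod_{j\in u}\sin(\omega_jz_j)\prod_{j\notin u}\cos(\omega_jz_j).$$
Regard $\phi_u(\boldsymbol z)$ as a function of $(t,\boldsymbol\omega)$, with the measure $\pi(\mathrm dt)\,\mathcal N(0,2tI)(\mathrm d\boldsymbol\omega)$. Then $n\mathcal E$ is the criterion $R$ of the centered map $(\phi_u-\mathrm E\phi_u)_u$. Its total variance is $\mathrm E\psi(\|\boldsymbol z-\boldsymbol z'\|^2)$, which is at most $\psi(2)$ by concavity.

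Fix a large $A$. Let $\Phi$ be the part with $u\ne\emptyset$ and $t\in[1/A,A]$, and let $\Phi'$ be the rest. Thus $n\mathcal E=R_\Phi+R_{\Phi'}$.

*The conditions.* For this step, divide $\Phi$ by the constant $\pi([1/A,A])^{1/2}$. Grouping the sets $u$ by their largest element gives (C1). The kernel formula gives $\|\Phi(\boldsymbol x)-\Phi(\boldsymbol z)\|^2\le2A\|\boldsymbol x-\boldsymbol z\|^2$. Thus $\langle\Phi,G\Phi\rangle$ is $\sqrt{8A}$-Lipschitz. By Gaussian concentration, the probability in (C2) is at most $2\exp\{-\delta^2/(16A\theta_1)\}=e^{-\omega(\ell)}$.

Changing the sign of $z_j$ reverses block $j$, so $\|v_j\|^2\le2Az_j^2$. Put $s^2=\sqrt{\theta_1/\ell}$ and $\tau=8As^2=o(1/\ell)$. If $\|v_j\|^2>\tau$, then $|z_j|>2s$. The sum in (C3) is therefore at most $8AY^2$, where $Y^2=\sum_j(|z_j|-s)_+^2$. The function $Y$ is 1-Lipschitz, and
$$\mathrm EY^2\le s^{-2}\sum_j\mathrm Ez_j^4\le3\sqrt{\theta_1\ell}\to0 .$$
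Gaussian concentration gives (C3). By homogeneity, Theorem 5 applies to the unnormalized $\Phi$.

*The spectrum.* By parity, $T$ is block diagonal over $u$. Put $e_u=\prod_{j\in u}(z_j/\sqrt{\theta_j})$, which has variance one. The largest eigenvalue of block $u$ is at least
$$\|\mathrm E\,e_u\phi_u\|^2=\int_{[1/A,A]}\mathrm E\big[e^{-t\|\boldsymbol z-\boldsymbol z'\|^2}e_u(\boldsymbol z)e_u(\boldsymbol z')\big]\,\pi(\mathrm dt).$$
The integrand equals $\prod_j(1+4t\theta_j)^{-1/2}\prod_{j\in u}\{2t\theta_j/(1+4t\theta_j)\}$. The eigenvalue is thus at least
$$\kappa_u^-=\int_{[1/A,A]}e^{-2t}\prod_{j\in u}\frac{2t\theta_j}{1+4t\theta_j}\,\pi(\mathrm dt).$$

We also have $\kappa_u=\int e^{-2t}\prod_{j\in u}(2t\theta_j)\,\pi(\mathrm dt)\ge\kappa_u^-$, and $\sum_{u\ne\emptyset}\kappa_u\le\psi(2)$. Since $\theta_1\to0$,
$$\sum_{u\ne\emptyset}\kappa_u^-\to\int_{[1/A,A]}(1-e^{-2t})\,\pi(\mathrm dt)=:\psi(2)-\xi_A,$$
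and $\xi_A\to0$ as $A\to\infty$.

Both $(\kappa_u)$ and the spectrum of $T$ dominate $(\kappa_u^-)$ and have sum at most $\psi(2)$. Their values of $D(H)$ therefore differ by at most $2\xi_A+o(1)$. For the same reason, $\mathrm E\|\Phi'\|^2\le\xi_A+o(1)$, and the total variance tends to $\psi(2)$. Apply Theorem 5 and let $A\to\infty$. $\square$

**Proof of Theorem 8** Let $\Phi_r=\binom dr^{-1/2}(\chi_u)_{|u|=r}$ and $R_r=R_{\Phi_r}$. Each $\Phi_r$ is triangular with norm one. For any rule, $\mathrm ER_r$ is the average risk at order $r$. For an invariant rule, sign changes show that the errors of distinct interactions are uncorrelated. Permutations show that interactions of the same order have equal risk. Hence
$$\operatorname{Risk}(f)=\sum_{r\ge1}V_r(f)\,\mathrm ER_r . \tag{7}$$

*The conditions.* Let $\Phi=\bigoplus_{r\le k}\sqrt{p_r}\,\Phi_r$, with $\sum_rp_r\le1$. Then (C1) holds, and (C3) holds with $\tau=k/d$.

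Let $\boldsymbol z^j$ be $\boldsymbol z$ with coordinate $j$ reversed, and put $g_j=\Phi(\boldsymbol z)-\Phi(\boldsymbol z^j)$. This vector is supported on the sets $u\ni j$, and $\|g_j\|^2\le4k/d$. By Cauchy–Schwarz, $\sum_j\langle h,g_j\rangle^2\le4k^2/d$ whenever $\|h\|\le1$. For $q=\langle\Phi,G\Phi\rangle$, this yields
$$\sum_j\{q(\boldsymbol z)-q(\boldsymbol z^j)\}^2=\sum_j\{2\langle G\Phi,g_j\rangle-\langle g_j,Gg_j\rangle\}^2\le64k^2/d .$$
A function on the cube for which this sum is everywhere at most $v$ satisfies $\mathrm P(|q-\mathrm Eq|>\delta)\le2e^{-\delta^2/v}$ (Boucheron et al. 2013, Theorem 5.3). This proves (C2).

(i) Apply Theorem 5(i) to $\Phi_r$, for which $D(H)=\rho_r$. Since $R_r\ge0$, every rule has $\mathrm ER_r\ge\rho_r-o(1)$. Now use (7).

(ii) Put $\rho_r^*=\rho_r$ for $r\le k$, and $\rho_r^*=1$ for $r>k$. We seek a rule with $\max_r(\mathrm ER_r-\rho_r^*)\le o(1)$. It suffices to work along subsequences on which $H/\binom dr\to\alpha_r\in[0,\infty]$ for all $r\le k$. If every $\alpha_r$ is zero, URS will do.

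Otherwise, let $k_0\le k$ be the largest index with $\alpha_{k_0}>0$, and fix $\xi\in(0,1)$. Take $p_r=1/k$ for $r<k_0$, $p_{k_0}=\xi/k$, and $p_r=0$ for $r>k_0$. With $\delta=\xi^2/(6k)$, formulas (2) and (5) give
$$\mathrm E_Q\Big(\sum_{r<k_0}R_r+\xi R_{k_0}\Big)\le\xi\rho_{k_0}+\xi^2+o(1).$$
For $r>k_0$, Lemma 3(c) gives $\mathrm E_QR_r\le1+o(1)$. Thus $\mathrm E_QR_r\le\rho_r^*+2\xi+o(1)$, uniformly in $r\le d$.

For a probability vector $(c_r)$, apply (6) to $Y=\sum_rc_rR_r$. The minimum of $Y$ is at most its value on the first $n$ observations, whose second moment is at most 3. By Cauchy–Schwarz, the failure event in (6) contributes $o(1)$ to the mean. So, uniformly in $(c_r)$,
$$\mathrm E\min_S\sum_rc_r\{R_r(S)-\rho_r^*\}\le3\xi+o(1).$$

There are finitely many datasets, and hence finitely many deterministic rules. The minimax theorem gives a randomized rule with $\max_r(\mathrm ER_r-\rho_r^*)\le3\xi+o(1)$. Precede it by a uniformly random signed permutation of the variables. This makes it invariant and leaves each $\mathrm ER_r$ unchanged. Let $\xi\to0$ slowly and use (7). $\square$
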